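# How Far Does the Markov Property Move the Curse of Horizon?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy evaluation in discounted, time-variant decision processes has a phase transition: past a critical discount factor, the efficiency bound is infinite. In this paper, we ask how far the Markov property moves this transition, in the worst case over processes with $S$ states. The shift turns out to be governed by the arithmetic of the log importance ratios. It is zero for a deterministic target policy, of order $S^{-2}$ for two actions, $S^{-(2A-2)/(2A-3)+o(1)}$ for almost every pair of policies on $A$ actions, and of order $S^{-1}$ when the ratio has a density. We obtain the exact constants in the second and last cases. For an arbitrary ratio distribution, we determine the shift up to one logarithmic factor. We also give an estimator that is uniformly $\sqrt N$-consistent all the way up to the transition, with no condition on state coverage. The same results locate the threshold for every slower polynomial rate.

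## 1. Introduction

Off-policy evaluation (OPE) is the problem of estimating the value of a target policy from trajectories logged under a behavior policy. Its central difficulty is the curse of horizon: density ratios between the two policies can grow exponentially with time (Liu et al. 2018).

Kallus and Uehara (2022) derived the infinite-horizon efficiency bounds for non-Markov decision processes (NMDP) and time-variant Markov decision processes (TMDP). Both bounds have a phase transition, since they are finite only while discounting outweighs the growth of a density ratio. The ratio is cumulative in an NMDP and marginal in a TMDP. They observed that the second curse is the milder one, and that examples of it are harder to build.

This suggests a question. *For given policies, how much larger a discount factor is guaranteed to be feasible once the process is known to be Markov on $S$ states?* With unlimited states nothing is gained, because the state can store the history. With $S$ states the process must keep forgetting part of the cumulative ratio, and we need to know how little it can forget.

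Table 1 gives the answer. The worst processes keep a rounded running total of the log importance ratios. A coarse grid loses information at every step, while a fine grid is quickly escaped. The balance depends on how nearly the log ratios fit an arithmetic progression. The main work is to show that no other dynamics, however they vary with time, do substantially better.

| Importance ratio $\eta$ | Example | $2\log(\gamma_S/\gamma_\infty)$ |
|---|---|---|
| One positive value | Deterministic target | $0$ for $S\ge2$ |
| $\log\eta$ on a lattice of span $h$ | Two actions | $\sim\pi^2\sigma^2/(2h^2S^2)$ |
| $A\geq3$ generic values | Almost all policies on $A$ actions | $S^{-(2A-2)/(2A-3)+o(1)}$ |
| Has a density | Shifted Gaussian | $\sim3\sigma/(2\sqrt2\,S)$ |

*Table 1. Distance between the critical discount factors $\gamma_S$ of $S$-state TMDPs and $\gamma_\infty$ of NMDPs as $S\to\infty$. Here $\sigma^2$ is a weighted variance of $\log\eta$ (Section 1.2, with $p=2$).*

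### 1.1. Organization

Sections 1.2–1.4 set up the problem and review the literature. In Section 2 we define the critical discount factor and give its statistical meaning. In Section 3 we compute its asymptotics. In Section 4 we give an estimator that works up to it, and in Section 5 we conclude. Proofs are in the appendix.

### 1.2. Problem Setup and Notation

The behavior and target policies $\pi_{b,t}(\cdot\mid s)$ and $\pi_{e,t}(\cdot\mid s)$ are known distributions on an arbitrary action space, given for $s=1,2,\dots$. Their density ratio is $\eta_t(s,a)$. To compare different numbers of states, we hold the mismatch between the policies fixed.

**Assumption 1.** For all $t,s$, the law of $\eta_t(s,a)$ under $a\sim\pi_{b,t}(\cdot\mid s)$ is that of one nonconstant variable $\eta\ge0$ with $\mathrm E\eta=1$.

This covers state-independent policies, two $\epsilon$-greedy policies around a common greedy rule, and Gaussian policies with a common variance whose state-dependent means differ by a constant.

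Let $\mathcal P_S$ be the class of all TMDPs on $\{1,\dots,S\}$. These have arbitrary time-dependent transition and reward kernels, rewards in $[0,1]$, and a known initial distribution shared by both policies. From $N$ independent behavior trajectories we estimate
$$\rho=(1-\gamma)\,\mathrm E_{\pi_e}\sum_{t\ge0}\gamma^tr_t .$$
Unmarked expectations are under the behavior policy. The laws of $s_t$ under the two policies are $b_t$ and $e_t$. The marginal and cumulative ratios are $\mu_t=e_t(s_t)/b_t(s_t)$ and $\nu_t=\prod_{k\le t}\eta_k$.

Fix $p\in(1,2]$. It indexes the rate $N^{-(1-1/p)}$, and $p=2$ is the case relevant to efficiency. Assume $\lambda=\mathrm E\eta^p<\infty$. Let $Q$ be the law of $X=\log\eta$ after reweighting by $\eta^p/\lambda$, and put
$$\bar x=\mathrm E_QX,\qquad\sigma^2=\mathrm{var}_QX,\qquad\phi(\theta)=\mathrm E_Qe^{i\theta X}.$$
We assume $\sigma^2<\infty$. Constants $c,C>0$ may depend on $p$ and on the law of $\eta$.

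### 1.3. Efficiency Bounds and Minimax Risk

Let $v_t$ be the target value function and $\Lambda_t=\mathrm{var}(r_t+\gamma v_{t+1}(s_{t+1})\mid s_t,a_t)$. At a TMDP, the efficiency bounds of Kallus and Uehara (2022, Theorems 1 and 2) under the NMDP model $\mathcal M_1$ and the TMDP model $\mathcal M_2$ are
$$\mathrm{EB}(\mathcal M_1)=(1-\gamma)^2\sum_t\gamma^{2t}\mathrm E[\nu_t^2\Lambda_t],\qquad \mathrm{EB}(\mathcal M_2)=(1-\gamma)^2\sum_t\gamma^{2t}\mathrm E[\mu_t^2\eta_t^2\Lambda_t].$$
To cover all estimators, regular or not, we also use the minimax risk $\mathfrak R_N=\inf_{\hat\rho}\sup_{\mathcal P_S}\mathrm E|\hat\rho-\rho|$.

### 1.4. Summary of Literature

Finite-horizon lower bounds for OPE are due to Jiang and Li (2016) and Kallus and Uehara (2020). Xie et al. (2019) and Yin and Wang (2020) analyze tabular estimators under coverage conditions. Mehrabi and Wager (2024) obtain slower rates under tail conditions on the stationary ratio. These works take the size of the marginal ratios as given. We ask how large $S$ states allow it to be.

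The state process can be viewed as a finite memory for distinguishing the two policies. Testing with finite memory goes back to Cover (1969) and Hellman and Cover (1970); see Berg et al. (2023) for a survey. The closest results concern error probabilities in long tandems (Tay et al. 2008) and the memory needed to detect a small bias (Braverman et al. 2021). Our quantity is the growth rate of a Rényi divergence of order above one, which rare states dominate. To our knowledge, its dependence on the number of states has not been studied.

Several ingredients are classical. The constant $\pi^2/2$ is that of a random walk confined to a strip (Mogul'skii 1974), and the cube-root rule for quantizers is due to Panter and Dite (1951). Bounding an entropy cost by a Dirichlet form follows Donsker and Varadhan (1975). Comparing entropies scale by scale is in the spirit of Hochman (2014). Our function $\Psi$ resembles the essential least common denominator of Rudelson and Vershynin (2008).

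## 2. The Phase Transition with Finitely Many States

Let $F_t=\mathrm E\mu_t^p$ and $F_t^*=\sup_{\mathcal P_S}F_t$. Replacing a transition kernel by its conditional expectation given $(s_t,\eta_t)$ changes neither $b_t$ nor $e_t$. Hence $F_t^*$ depends on the policies only through the law of $\eta$. By Jensen's inequality, $1\le F_t^*\le\lambda^t$.

Let $K^b_{k:t}$ and $K^e_{k:t}$ be the state transition matrices from time $k$ to time $t$. The map $(x,y)\mapsto|x|^p/y^{p-1}$ is convex and homogeneous, hence subadditive. So for row vectors $x$ and $y\ge0$, with $0/0=0$,
$$\sum_{s'}\frac{|xK^e_{k:t}(s')|^p}{(yK^b_{k:t}(s'))^{p-1}}\le F^*_{t-k}\sum_s\frac{|x(s)|^p}{y(s)^{p-1}}.\tag{1}$$
In particular $F_t\le F_kF^*_{t-k}$. By Fekete's lemma, $\lambda_S=\lim_t(F_t^*)^{1/t}$ exists and $F_t^*\ge\lambda_S^t$.

**Definition 1 (Critical discount factors).** Let $\gamma_S=\lambda_S^{-1/p}$ and $\gamma_\infty=\lambda^{-1/p}$. The *Markov gain* is
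$$\Delta_S=\log(\lambda/\lambda_S)=p\log(\gamma_S/\gamma_\infty).$$

**Theorem 1 (Location of the phase transition).**

(a) For $p=2$, $\sup_{\mathcal P_S}\mathrm{EB}(\mathcal M_2)<\infty$ if and only if $\gamma<\gamma_S$, and $\sup_{\mathcal P_S}\mathrm{EB}(\mathcal M_1)<\infty$ if and only if $\gamma<\gamma_\infty$.

(b) For $p\in(1,2]$, the bound $\mathfrak R_N=O(N^{-(1-1/p)})$ holds if $\gamma<\gamma_S$ and fails if $\gamma>\gamma_S$. For the minimax risk over all NMDPs, the threshold is $\gamma_\infty$.

Thus $(\gamma_\infty,\gamma_S)$ is the range of discount factors in which the Markov property secures a rate that is otherwise unattainable.

## 3. The Size of the Markov Gain

### 3.1. Arbitrary Ratio Distributions

Define
$$\Psi(S)=\inf_{\theta>0}\left\{\frac{\theta^2}{S^2}+\frac{1-|\phi(\theta)|^2}{\theta^2}\right\}.$$
For a grid of $S$ points with spacing $2\pi/\theta$, the first term measures the rate of escape and the second the squared rounding error. Taking $\theta=\sqrt S$ shows $\Psi(S)\le2/S$.

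**Theorem 2 (Order of the Markov gain).** If $\sigma=0$, then $\Delta_S=0$ for all $S\ge2$. If $\sigma>0$, then for all large $S$,
$$c\max\left\{\frac1{S^2},\ \frac{\Psi(S)}{\log S}\right\}\le\Delta_S\le C\,\Psi(S).$$

Since $\Delta_S$ is nonincreasing, it is positive for every $S$ as soon as $\eta$ takes two positive values.

Suppose now that $\eta$ takes exactly $A\ge3$ positive values $y_1,\dots,y_A$, and let
$$\alpha_j=\frac{\log(y_{j+2}/y_1)}{\log(y_2/y_1)},\qquad j=1,\dots,A-2.$$
Write $\|\cdot\|_{\mathbb Z}$ for the distance to the integers. The vector $\alpha$ is *badly approximable* if $\max_j\|q\alpha_j\|_{\mathbb Z}\ge cq^{-1/(A-2)}$ for all integers $q\ge1$.

**Corollary 1 (Finitely many actions).**

(a) If $\alpha$ is badly approximable, then $\Delta_S\asymp S^{-(2A-2)/(2A-3)}$.

(b) For Lebesgue-almost every pair of distributions on $A$ actions, $\Delta_S=S^{-(2A-2)/(2A-3)+o(1)}$.

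(c) If $A=3$ and $\alpha$ is a Liouville number, then $\log(1/\Delta_S)/\log S$ has lower limit $1$ and upper limit $2$.

### 3.2. Exact Constants

We say $Q$ is lattice with span $h$ if $h$ is the largest number such that $Q$ is carried by a translate of $h\mathbb Z$.

**Theorem 3 (Sharp asymptotics).** Let $\sigma>0$ and $S\to\infty$.

(a) If $Q$ is lattice with span $h$, then $\Delta_S\sim\dfrac{\pi^2\sigma^2}{2h^2S^2}$.

(b) If $Q$ has a density, then $\Delta_S\sim\dfrac34\sqrt{p(p-1)}\,\dfrac\sigma S$.

**Example 1 (Three actions).** Let the behavior policy be uniform. A target proportional to $(1,2,4)$ has gain of order $S^{-2}$. A target proportional to $(1,2,2^{\sqrt2})$ has gain of order $S^{-4/3}$.

**Example 2 (Gaussian policies).** For unit-variance Gaussian policies whose means differ by $\sigma$, the efficiency bound is uniformly finite exactly when $\gamma<\gamma_S$, where
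$$\log\gamma_S=-\frac{\sigma^2}2+\frac{3\sqrt2\,\sigma}{8S}+o(1/S).$$

**Remark 1 (How many states the curse needs).** Our constructions are single infinite-horizon processes. Take $p=2$ and $\gamma=(1+\epsilon)\gamma_\infty$, with $\epsilon$ small. Some TMDP with $O(1/\epsilon)$ states then has $\mathrm{EB}(\mathcal M_2)=\infty$. With two actions, $O(\epsilon^{-1/2})$ states suffice.

## 4. Estimation up to the Phase Transition

The class $\mathcal P_S$ allows arbitrarily rare states and unbounded marginal ratios. To handle these, we add sample splitting and a constant count threshold to the marginalized importance sampling estimator of Xie et al. (2019).

Take disjoint folds $\mathcal D_0,\mathcal D_1,\dots$ of trajectories, of sizes $N_t=\lfloor N/((t+1)(t+2))\rfloor$. Let $n_t(s)$ count the trajectories in $\mathcal D_t$ with $s_t=s$. Let $\hat{\mathrm E}_{t,s}$ be the average over them if $n_t(s)\ge m$, and zero otherwise. Starting from $\hat e_0=e_0$, set
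$$\hat e_{t+1}(s')=\sum_s\hat e_t(s)\,\hat{\mathrm E}_{t,s}[\eta_t1\{s_{t+1}=s'\}],\qquad \hat\rho=(1-\gamma)\sum_{t,s}\gamma^t\hat e_t(s)\,\hat{\mathrm E}_{t,s}[\eta_tr_t].$$

**Theorem 4 (Uniform rate of $\hat\rho$).** If $\gamma<\gamma_S$, there is an integer $m$, independent of $N$, such that $\sup_{\mathcal P_S}\mathrm E|\hat\rho-\rho|=O(N^{-(1-1/p)})$.

## 5. Conclusions

In the worst case, the Markov property moves the critical discount factor by at most order $1/S$, and the arithmetic of the policies decides by how much. A larger improvement requires further structure, such as time invariance or mixing. The logarithmic gap in Theorem 2 is absent in the lattice, badly approximable and continuous cases. We do not know whether it can be removed for every ratio distribution.

## Appendix A. Technical Background

We write $\kappa=p(p-1)/2$, $\|\cdot\|$ for the $L^2(\mathbb R)$ norm, and $\mathrm{Ent}(g)=-\int g\log g$. We use the following facts.

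- **Von Bahr–Esseen.** Martingale differences satisfy $\mathrm E|\sum D_i|^p\le2\sum\mathrm E|D_i|^p$.
- **Donsker–Varadhan.** $\mathrm E_P\Phi\le\mathrm{KL}(P\|P')+\log\mathrm E_{P'}e^\Phi$.
- **Dirichlet.** For $\alpha\in\mathbb R^d$ and $D\ge1$, some integer $1\le q\le D$ has $\max_j\|q\alpha_j\|_{\mathbb Z}\le D^{-1/d}$.
- **Wirtinger and Sz.-Nagy.** For nonzero $0\le w\in H^1(\mathbb R)$,
$$\|w'\|^2\ge\frac{\pi^2\|w\|^2}{|\{w>0\}|^2},\qquad\|w'\|^2\ge\frac{27\,\|w\|^4}{4\,(\int w^{2/3})^3}.\tag{2}$$

To check the last constant, let $M=\max w$. Then
$$\int|w'|(M^{4/3}w^{2/3}-w^2)^{1/2}\ge2\int_0^M(M^{4/3}y^{2/3}-y^2)^{1/2}dy=M^2.$$
Cauchy–Schwarz gives $\|w'\|^2\ge M^4/(M^{4/3}\int w^{2/3}-\|w\|^2)$. Minimizing over $M$ gives (2).

## Appendix B. Proofs

### B.1. Proof of Theorem 1

**Efficiency bounds.** Always $(1-\gamma)^2\Lambda_t\le1/4$, and $\Lambda_t=1/4$ when rewards are fair coins. Since $\mathrm E\nu_t^2=\lambda^{t+1}$, the claim for $\mathcal M_1$ follows. For $\mathcal M_2$ we must decide whether $\sum_t\gamma^{2t}F_t$ is bounded over $\mathcal P_S$. It is when $\gamma<\gamma_S$.

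If $\gamma\ge\gamma_S$, then $y_n=\gamma^{2n}F_n^*\ge1$. Whether or not $(y_n)$ is bounded, there are $c_0>0$ and infinitely many $n$ with $y_n\ge c_0\max_{k\le n}y_k$. For such $n$, take a process with $F_n\ge F_n^*/2$. By (1), $\gamma^{2t}F_t\ge y_n/(2y_{n-t})\ge c_0/2$ for all $t\le n$. The sums are therefore unbounded.

**Minimax risk.** The upper bound is Theorem 4. Let $\gamma>\gamma_S$. For any large $K$ there are a process, a time $n$ and an event $B=\{s_n=s\}$ with
$$\gamma^nP_e(B)\ge K\,P_b(B)^{1-1/p}>0.$$
Compare the process with all rewards zero to the one that pays $1$ at time $n$ on $B$. With $N=\lfloor1/(2P_b(B))\rfloor$, their data can be coupled to agree with probability at least $1/2$. Hence
$$\mathfrak R_N\ge(1-\gamma)\gamma^nP_e(B)/4\ge c(1-\gamma)KN^{-(1-1/p)}.$$
Since $K$ is arbitrary, the rate fails.

**NMDPs.** If $\gamma<\gamma_\infty$, then $\sum\gamma^t\nu_t$ has a finite $p$th moment, uniformly in the process. Importance sampling attains the rate by von Bahr–Esseen.

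If $\gamma>\gamma_\infty$, apply the two-point argument to
$$B=\{|\log\nu_n-(n+1)\bar x|\le1+2\sigma\sqrt{n+1}\}.$$
Chebyshev's inequality under $Q$ gives $\mathrm E[\nu_n^p;B]\ge\frac34\lambda^{n+1}$. Therefore $P_e(B)^p/P_b(B)^{p-1}\ge\lambda^ne^{-O(\sqrt n)}$, as required. ∎

### B.2. Upper Bounds in Theorems 2 and 3

Each construction has at most $S-1$ *live* states and one absorbing *dead* state. The process dies whenever $\eta_t=0$.

**Lemma 1 (Test function).** Fix $\beta>1$ and $\iota>0$. There are $\zeta>0$, $x_0<\pi/2$ and a bounded function $\chi$ with three bounded derivatives such that $0<\chi\le\chi(0)\le1$ on $(-x_0,x_0)$, $\chi\le0$ elsewhere, and the following holds. If $W$ is centered with variance $\varsigma^2>0$, then for large $L$ and $|x|<x_0$,
$$\mathrm E\chi(x+W/L)\ge\chi(x)\Big\{1+\frac{\varsigma^2}{2L^2}\big(\beta(\beta-1)\sec^2x-\beta^2-\iota\big)\Big\}+\frac{\zeta\varsigma^2}{4L^2}.\tag{3}$$
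Moreover, a walk from $0$ with steps distributed as $W$ stays in $(-\pi L/2,\pi L/2)$ for $n$ steps with probability at least
$$\{1-\varsigma^2(\beta^2+\iota)/(2L^2)\}^n.\tag{4}$$
The threshold on $L$ is uniform over families with $W^2$ uniformly integrable and $\varsigma$ bounded below.

*Proof.* Let $\chi=\cos^\beta-\zeta$ on $[-x_0,x_0]$, where $\cos^\beta x_0=\zeta$, and extend it smoothly and nonpositively. With $P=\beta(\beta-1)\sec^2$, on this interval
$$\chi''-(P-\beta^2-\iota)\chi=\zeta(P-\beta^2)+\iota\chi.$$
The right side is at least $\zeta$ where $P\ge\beta^2+1$. Elsewhere $\cos^\beta$ is bounded below, so the same holds for small $\zeta$.

A second-order Taylor expansion has remainder $O(L^{-2}\mathrm E[W^2\min(1,|W|/L)])=o(L^{-2})$, which gives (3). Dropping the $P$ term and the last term, and iterating with $\chi_+$ along the killed walk, gives (4). ∎

**Lattice case.** Let $\pi L=(S-1)h$. The state records $\sum_{k<t}(\log\eta_k-\bar x)$ until this leaves $(-\pi L/2,\pi L/2)$, and then dies. At each time at most $S-1$ values are possible. On live states $\mu_n=\nu_{n-1}$, so $F_n/\lambda^n$ is at least the survival probability of a centered $Q$-walk. Applying (4) and then letting $\beta\downarrow1$, $\iota\downarrow0$ gives the upper bound in Theorem 3(a).

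If $\sigma=0$, a single live state gives $F_n\ge\lambda^n$, so $\Delta_S=0$.

**General case.** Choose $\theta$ attaining $\Psi(S)$ within a factor of two. Then $\theta\le2\sqrt S$. Also $\theta\ge c$ for large $S$, because $(1-|\phi(\theta)|^2)/\theta^2\to\sigma^2$ as $\theta\to0$.

Round $X$ to the nearest point $\hat X$ of $\theta^{-1}(\arg\phi(\theta)+2\pi\mathbb Z)$, and let $Z=X-\hat X$. Then $|Z|\le\pi/\theta\le C$ and
$$1-|\phi(\theta)|=\mathrm E_Q(1-\cos\theta Z)\ge\frac{2\theta^2}{\pi^2}\mathrm E_QZ^2.$$
Hence $\mathrm E_QZ^2\le C\Psi(S)$.

Let $\hat Q\propto e^{-(p-1)Z}Q$, let $\hat x=\mathrm E_{\hat Q}\hat X$, and let $L=2(S-1)/\theta$. The state records $\sum_{k<t}(\hat X_k-\hat x)$ until this leaves $(-\pi L/2,\pi L/2)$. Again at most $S-1$ values are possible. On the event $B$ of survival to time $n$, we have $\sum_{k<n}\hat X_k=n\hat x+O(L)$. Changing measure,
$$P_b(B)\le e^{CL-pn\hat x}\big(\lambda\mathrm E_Qe^{-pZ}\big)^n,$$
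$$P_e(B)\ge e^{-CL-(p-1)n\hat x}\big(\lambda\mathrm E_Qe^{-(p-1)Z}\big)^n\,\hat Q^{\otimes n}(B).$$
Under $\hat Q$, the variables $\hat X^2$ are uniformly integrable in $S$, and $\mathrm{var}\,\hat X\to\sigma^2$. So (4) gives $\hat Q^{\otimes n}(B)\ge e^{-Cn/L^2}$.

Now use $F_n\ge P_e(B)^p/P_b(B)^{p-1}$, together with $\log\mathrm E_Qe^{-qZ}=-q\mathrm E_QZ+O(\mathrm E_QZ^2)$ for $q\in\{p-1,p\}$. The terms in $\hat x$ and $\mathrm E_QZ$ cancel, leaving
$$\Delta_S\le C(\mathrm E_QZ^2+L^{-2})\le C\Psi(S).$$

**Continuous case.** Let $\Delta^*$ be the expression in Theorem 3(b), so $(\Delta^*)^2=9\kappa\sigma^2/(8S^2)$. Take $\beta=3/2$ and $L^2=9\sigma^2/(8\Delta^*)\asymp S$.

Split $(-x_0L,x_0L)$ into $\lceil S\sin x_0\rceil$ cells with equal increments of $\sin(y/L)$. For large $S$ there are at most $S-1$ of them. A cell near $y$ has width $(1+o(1))H(y)$, where $H(y)=(2L/S)\sec(y/L)=O(1/L)$. By the choice of $L$,
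$$\frac{\kappa H(y)^2}{12}=\frac{\sigma^2}{2L^2}\cdot\frac34\sec^2(y/L).\tag{5}$$

Define the process recursively in $t$, starting from one live state. From a live state, move to the cell containing $y'=\log(\mu_t\eta_t)-(t+1)\bar x$, and die if there is none. Since $\mu_{t+1}=\mathrm E[\mu_t\eta_t\mid s_{t+1}]$, the position $\log\mu_{t+1}-(t+1)\bar x$ lies in that cell. Put
$$f_t(w)=w^p\chi\big((\log w-t\bar x)/L\big),\qquad G_t=\mathrm E[f_t(\mu_t);\text{live}]\le F_t.$$
Then $f_t''(w)=w^{p-2}\{2\kappa\chi+O(1/L)\}$.

Let $Z(y')$ be the offset of $y'$ from its cell's center, and zero outside the cells. Within a cell, the variance of $\mu_t\eta_t$ is at most its mean squared distance to the value at the center. Taylor's formula therefore gives, on each live state,
$$\mathrm E[f_{t+1}(\mu_t\eta_t)\mid s_{t+1}]-f_{t+1}(\mu_{t+1})\le\mathrm E\big[(\mu_t\eta_t)^p\{\kappa\chi(y'/L)Z(y')^2+O(L^{-3})\}\mid s_{t+1}\big].$$
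Writing $y=\log\mu_t-t\bar x$ and $y'=y+X-\bar x$, we obtain
$$G_{t+1}\ge\lambda\,\mathrm E\Big[\mu_t^p\Big(\mathrm E_Q\big[\chi_+(y'/L)\{1-\kappa Z(y')^2\}\big]-O(L^{-3})\Big);\text{live}\Big].$$

Approximate the density of $Q$ in $L^1$ by a continuous function of compact support, which is nearly constant on each cell. Since $Z^2=O(L^{-2})$ and $\chi_+$ is Lipschitz, we get uniformly in $y$
$$\mathrm E_Q[\chi_+(y'/L)Z(y')^2]\le\chi(y/L)H(y)^2/12+o(L^{-2}).$$
By (5), this loss cancels the $\sec^2$ term of (3), and the last term of (3) absorbs the errors. Hence
$$G_{t+1}\ge\lambda\{1-\sigma^2(9/4+\iota)/(2L^2)\}\,G_t.$$
Since $G_0>0$ and $\iota$ is arbitrary, $\Delta_S\le(1+o(1))\Delta^*$. ∎

### B.3. Lower Bound in Theorem 2

Fix any process in $\mathcal P_S$ and a time $n$. Put
$$Y_t=\log\mu_t,\qquad X_t=\log\eta_t,\qquad Z_t=Y_t+X_t-Y_{t+1}.$$
Each $Y_t$ takes at most $S$ values. We first split the deficit of $F_n$ into a cost $k_t$ of steering the increments and a cost $c_t$ of rounding.

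**Lemma 2 (Change of measure).** There are a law $R$ on trajectories, under which these variables are finite, and numbers $k_t,c_t\ge0$ such that
$$\sum_{t<n}(k_t+c_t)\le\log(\lambda^n/F_n),\qquad k_t=\mathrm{KL}\big(R_{(s_t,X_t)}\,\|\,R_{s_t}\otimes Q\big),$$
$$\mathrm E_R\ell(Z_t)\le c_t,\qquad\mathrm E_R\big|\mathrm E_R[Z_t\mid s_{t+1}]\big|\le Cc_t.$$
Here $\ell$ depends only on $p$, satisfies $\ell(z)\ge c\min(z^2,|z|)$, and has $\ell(z)\sim\kappa z^2$ as $z\to0$.

*Proof.* Where $\mu_{t+1}>0$, let $V_t=\mu_t\eta_t/\mu_{t+1}$, so $\mathrm E[V_t\mid s_{t+1}]=1$. Define
$$\omega(v)=\min(v^p,pv),\qquad q(v)=\omega(v)-1-p(v-1).$$
The function $q$ is positive except at $1$, and $q(v)\sim\kappa(v-1)^2$ there. Let
$$\Omega_t=\mathrm E[\omega(V_t)\mid s_{t+1}]=1+\mathrm E[q(V_t)\mid s_{t+1}].$$

Construct $R$ backward in time. Draw $s_n$ with weight $\mu_n^p/F_n$. Then draw $(s_t,a_t)$ from its behavior law given $s_{t+1}$, reweighted by $\omega(V_t)/\Omega_t$. This keeps $\mu_t\eta_t$ positive. By the Markov property,
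$$\frac{dR}{dP_b}=\frac{\mu_n^p}{F_n}\prod_{t<n}\frac{\omega(V_t)}{\Omega_t}.$$
Let $d\mathbb Q/dP_b=\prod_{t<n}(\eta_t^p/\lambda)$. Since $\prod_{t<n}\eta_t=\mu_n\prod_{t<n}V_t$,
$$\mathrm{KL}(R\|\mathbb Q)+\sum_{t<n}c_t=\log(\lambda^n/F_n),\qquad c_t:=\mathrm E_R\big[\log\Omega_t+\log\{V_t^p/\omega(V_t)\}\big].$$
Under $\mathbb Q$, $X_t$ has law $Q$ given the history through $s_t$. The chain rule and convexity of KL give $\sum k_t\le\mathrm{KL}(R\|\mathbb Q)$.

Next, $\log\Omega_t\ge1-1/\Omega_t=\mathrm E[q(V_t)\mid s_{t+1}]/\Omega_t$. This gives $\mathrm E_R\ell(Z_t)\le c_t$ with
$$\ell(z)=q(e^z)/\omega(e^z)+((p-1)z-\log p)_+,$$
which has the stated properties. Finally,
$$\mathrm E_R[Z_t\mid s_{t+1}]=\mathrm E[\omega(V_t)\log V_t-(V_t-1)\mid s_{t+1}]/\Omega_t.$$
The last claim follows from
$$|\omega(v)\log v-(v-1)|\le C\big[q(v)+\omega(v)\log\{v^p/\omega(v)\}\big].$$
This holds by continuity and by comparing the two sides at $v=0$, $1$ and $\infty$. ∎

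From here through Section B.5, all laws are under $R$. Let $\xi,\xi'$ be independent of each other and of the trajectory, with density $1/(\pi\cosh x)$. Let $g_{t,\delta}$ be the density of $Y_t+\delta\xi$, and let $\psi_{t,\delta}=\sqrt{g_{t,\delta}}$. Omitting subscripts, $|g'|\le g/\delta$ and $|g''|\le g/\delta^2$. Therefore
$$|(\log g)'|\le\delta^{-1},\quad|(\log g)''|\le2\delta^{-2},\quad\|\psi'\|\le\delta^{-1},\quad\|\psi''\|\le\delta^{-2}.\tag{6}$$
Since $g$ is a mixture of at most $S$ translates of one density,
$$0\le\mathrm{Ent}(g_{t,\delta})-\mathrm{Ent}(\xi)-\log\delta\le\log S.\tag{7}$$
With a unitary Fourier transform and independent $X,X'\sim Q$, define
$$\mathcal E(\psi)=\|\psi\|^2-\|Q*\psi\|^2=\int(1-|\phi|^2)|\hat\psi|^2=\tfrac12\mathrm E\|\psi(\cdot+X-X')-\psi\|^2.$$
We also use $\|g(\cdot+x)-g\|_1\le2\|\psi(\cdot+x)-\psi\|$.

**Lemma 3 (Energy inequality).** For all $t<n$ and $\delta>0$,
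$$\mathcal E(\psi_{t,\delta})\le2k_t+C(\delta^{-1}+\delta^{-2})c_t+\mathrm{Ent}(g_{t+1,\delta})-\mathrm{Ent}(g_{t,\delta}).$$

*Proof.* Let $U_t=Y_t+\delta\xi$. The law of $(U_t,X_t)$ has divergence at most $k_t$ from $g_t\otimes Q$. Apply Donsker–Varadhan to $\log\psi_{t+1}(u+x)-\log\psi_t(u)$, and then Cauchy–Schwarz:
$$\tfrac12\mathrm E\log g_{t+1}(U_t+X_t)+\tfrac12\mathrm{Ent}(g_t)\le k_t+\log\int(Q*\psi_t)\psi_{t+1}\le k_t-\tfrac12\mathcal E(\psi_t).$$
Now $U_t+X_t=U_{t+1}+Z_t$. Expand $\log g_{t+1}$ at $U_{t+1}$. By (6) and Lemma 2, the linear term has mean at most $Cc_t/\delta$ in absolute value. The remainder is at most $\min(Z_t^2/\delta^2,2|Z_t|/\delta)$. Thus
$$\mathrm E\log g_{t+1}(U_t+X_t)\ge-\mathrm{Ent}(g_{t+1})-C(\delta^{-1}+\delta^{-2})c_t.\qquad∎$$

**Averaging over time.** Take $n=S^4$ and a process with $F_n\ge\lambda_S^n/2$. Write $\langle\cdot\rangle$ for the average over $t<n$, and let $\varepsilon=\Delta_S+S^{-3}$. Lemma 2 gives $\langle k_t+c_t\rangle+n^{-1}\log S\le\varepsilon$. The entropies in Lemma 3 telescope, so by (7),
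$$\langle\mathcal E(\psi_{t,\delta})\rangle\le C\varepsilon/\delta^2\qquad(\delta\le1),\tag{8}$$
$$\langle\tfrac12\mathcal E(\psi_{t,\delta})+c_t\rangle\le(1+C/\delta)\,\varepsilon\qquad(\delta\ge1).\tag{9}$$

**The entropy at scale one is large.** Since $\sigma>0$, for each $t$ some $x\ge c$ satisfies $\|g_{t,1}(\cdot+x)-g_{t,1}\|_1\le C\mathcal E(\psi_{t,1})^{1/2}$. Integrating the difference over a half-line bounds the mass of every interval of length $x$ by the same quantity. As $\log g_{t,1}$ is Lipschitz, $\sup g_{t,1}\le C\mathcal E(\psi_{t,1})^{1/2}$. By (8) and Jensen's inequality,
$$\langle\mathrm{Ent}(g_{t,1})\rangle\ge-\tfrac12\log\varepsilon-C.\tag{10}$$
With (7), this gives $\varepsilon\ge c/S^2$. Hence $\Delta_S\sim\varepsilon$.

**Little entropy is lost between scales.** The inequality $y\log y-y+1\le C(1+|\log y|)(\sqrt y-1)^2$ and (6) give
$$\mathrm{KL}\big(g_{t,\delta}(\cdot-x)\,\|\,g_{t,\delta}\big)\le C(1+|x|/\delta)\,x^2\,\|\psi_{t,\delta}'\|^2.$$
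Independent noise increases entropy, and entropy is at most cross-entropy. Therefore
$$\mathrm{Ent}(g_{t,2\delta})\le-\mathrm E\log g_{t,\delta}(Y_t+\delta\xi+2\delta\xi')\le\mathrm{Ent}(g_{t,\delta})+C\delta^2\|\psi_{t,\delta}'\|^2.$$
Let $\Gamma(D)=\inf_{0<\theta\le D}(1-|\phi(\theta)|^2)/\theta^2$. Splitting frequencies at $D$ gives
$$\|\psi'\|^2\le\mathcal E(\psi)/\Gamma(D)+\|\psi''\|^2/D^2.$$
By (6) and (8), for $\delta\le1$,
$$\langle\mathrm{Ent}(g_{t,2\delta})-\mathrm{Ent}(g_{t,\delta})\rangle\le\frac{C\varepsilon}{\Gamma(D)}+\frac C{(D\delta)^2}.$$

Fix an integer $J\ge1$ and put $\Sigma_J=\sum_{j=1}^J1/\Gamma(2^j)$. Sum the last inequality over $\delta=2^{-j}$ for $1\le j\le J$, using $D=2^{\lceil(j+J)/2\rceil}$. Each cutoff occurs at most twice, and $(D\delta)^{-2}\le2^{j-J}$. Combining with (7) at $\delta=2^{-J}$ and with (10),
$$-\tfrac12\log\varepsilon\le\log(S2^{-J})+C+C\varepsilon\Sigma_J.$$
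Consequently,
$$\Delta_S\ge c\min\{4^J/S^2,\ 1/\Sigma_J\}.\tag{11}$$

**Conclusion.** If $\Psi(S)<8/S^2$, the bound $\Delta_S\ge c/S^2$ suffices. Otherwise let $J$ be the largest integer with $4^J/S^2\le\Psi(S)/2$. Then $1\le J\le\log S$ and $4^J/S^2\ge\Psi(S)/8$. The definition of $\Psi$ gives $\Gamma(2^J)\ge\Psi(S)/2$, so $\Sigma_J\le2J/\Psi(S)$. Now apply (11). ∎

### B.4. Proof of Corollary 1

Let $d=A-2$ and $\theta=2\pi x/|\log(y_2/y_1)|$. Then
$$1-|\phi(\theta)|^2\asymp\|x\|_{\mathbb Z}^2+\max_j\|x\alpha_j\|_{\mathbb Z}^2.$$
This is at least $c\max_j\|q\alpha_j\|_{\mathbb Z}^2$, where $q$ is the integer nearest to $x$. It is at least $cx^2$ for $x\le1/2$.

**Parts (a) and (b).** Suppose $\max_j\|q\alpha_j\|_{\mathbb Z}\ge cq^{-\tau}$ for all $q\ge1$. Then $\Gamma(D)\ge cD^{-2-2\tau}$ for $D\ge1$, so $\Sigma_J\le C2^{(2+2\tau)J}$. Taking $2^J\asymp S^{1/(2+\tau)}$ in (11) gives
$$\Delta_S\ge cS^{-(2+2\tau)/(2+\tau)}.$$
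Conversely, apply Dirichlet's theorem with $D=S^{d/(2d+1)}$. The resulting $q$ is at least $cD^{1/(d\tau)}$, and $x=q$ gives
$$\Psi(S)\le C\big(D^2/S^2+D^{-2/d-2/(d\tau)}\big).$$
At $\tau=1/d$ both bounds have exponent $(2d+2)/(2d+1)$, which proves (a).

By Borel–Cantelli, almost every $\alpha$ satisfies the hypothesis for every $\tau>1/d$. For a fixed positive behavior distribution, the numbers $\log(y_j/y_1)$ are smooth coordinates on the open simplex of targets. So the exceptional policies form a null set, which proves (b).

**Part (c).** For each $K$, there are arbitrarily large consecutive continued-fraction denominators $q<q'$ with $q'\ge q^K$. The convergent with denominator $q$ lies at distance between $1/(2qq')$ and $1/(qq')$ from $\alpha$. At $S=q'$, the choice $x=q$ gives $\Psi(S)\le CS^{-2+2/K}$.

Any other fraction with denominator at most $q'/2$ is at least $2/(qq')$ from that convergent. Hence $\Gamma(cq')\ge c/(qq')^2$. At $S=q'^2$, this gives $\Psi(S)\ge cS^{-1-1/K}$. Theorem 2 completes the proof. ∎

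### B.5. Lower Bounds in Theorem 3

Keep the process chosen in Section B.3. Let $\Delta^*$ be the claimed asymptotic value, and let $\delta=\log S$. Call $t$ *good* if
$$k_t+\mathcal E(\psi_{t,1/\delta})\le S^{-1/2}.$$
Since $\varepsilon\le C/S$, (8) and Markov's inequality show that a fraction $1-o(1)$ of times are good. By (9), it suffices to prove, uniformly over good $t$,
$$\tfrac12\mathcal E(\psi_{t,\delta})+c_t\ge(1-o(1))\Delta^*.\tag{12}$$
We may assume $\mathcal E(\psi_{t,\delta})\le2\Delta^*$.

Define $u$ by $\hat u(\theta)=(1-\sqrt\delta|\theta|)_+\hat\psi_{t,\delta}(\theta)$. This is a convolution with a Fejér kernel, so $u\ge0$. By (6) and $1-|\phi(\theta)|^2\sim\sigma^2\theta^2$,
$$\|u-\psi_{t,\delta}\|\le\delta^{-1/2},\qquad\sigma^2\|u'\|^2\le(1+o(1))\,\mathcal E(\psi_{t,\delta}).\tag{13}$$

**Lattice case.** The span $h$ is a finite integer combination of differences of atoms of $Q$. Therefore $\|\psi(\cdot+h)-\psi\|\le C\mathcal E(\psi)^{1/2}$ for every $\psi$.

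Let $U=Y_t+\xi'/\delta$, and let $Kh$ be the multiple of $h$ nearest to $\delta\xi$. As $t$ is good, the laws of $U+Kh$ and $U$ differ in total variation by $O(\mathrm E|K|\,S^{-1/4})=o(1)$. Let $\mathrm{dist}$ denote the distance to the set of values of $Y_t$. Then $\mathrm{dist}(U)\le|\xi'|/\delta$ and
$$\mathrm{dist}(Y_t+\delta\xi)\le h/2+|\xi'|/\delta+\mathrm{dist}(U+Kh).$$
So $g_{t,\delta}$ puts mass $1-o(1)$ on $B=\{\mathrm{dist}\le h/2+2\delta^{-1/2}\}$, and $|B|\le(1+o(1))Sh$. By (13), $\int_{B^c}u^2\le\iota_S$ for some positive sequence $\iota_S\to0$.

Put $\tau^2=\sqrt{\iota_S}/S$ and $w=(u-\tau)_+$. Then
$$|\{w>0\}|\le|B|+S\sqrt{\iota_S},\qquad\|u-w\|^2\le\tau^2|B|+\iota_S=o(1).$$
By (2), $\|u'\|^2\ge\|w'\|^2\ge(1-o(1))\pi^2/(Sh)^2$. With (13), this gives (12).

**Continuous case: the law before rounding.** Now $1-|\phi(\theta)|^2\ge c\min(\theta^2,1)$, so
$$\|\psi(\cdot+x)-\psi\|\le C(1+|x|)\,\mathcal E(\psi)^{1/2}.$$
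Let $X'\sim Q$ be independent of everything else, and write $\approx$ for total variation distance $o(1)$. Then
$$Y_t+X_t\approx Y_t+X'\approx Y_t+X'+\frac{\xi'}\delta\approx Y_t+\frac{\xi'}\delta\approx Y_t+\frac{\xi'}\delta+\delta\xi\approx Y_t+\delta\xi.$$
The first step is Pinsker's inequality. The second and fifth use continuity of translation in $L^1$. The third and fourth use the shift bound and the goodness of $t$. By (13), the law of $Y_t+X_t$ is therefore within $o(1)$ of $u^2dx$ in total variation.

**Continuous case: the cost of rounding.** Fix $\iota>0$ and define
$$\tau=\iota S^{-1/4},\quad u_\tau=\max(u,\tau),\quad I_*^3=\frac{6S^2\Delta^*}\kappa,\quad H=\frac{I_*}S\,u_\tau^{-2/3}.$$
Then $I_*\asymp S^{1/3}$ and $H=O(S^{-1/2})$.

Let $\mathcal Y$ be the set of values of $Y_{t+1}$, and put $T=\min\{\mathrm{dist}(\cdot,\mathcal Y)^2,H^2/4\}=O(1/S)$. Since $|Z_t|\ge\mathrm{dist}(Y_t+X_t,\mathcal Y)$, Lemma 2 and the previous step give
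$$c_t\ge\kappa\int Tu^2-o(1/S).$$
Pointwise,
$$T(x)\ge\frac{H(x)^2}4-\sum_{y\in\mathcal Y}\Big(\frac{H(x)^2}4-(x-y)^2\Big)_+.$$
By (13), $\|u'\|=O(S^{-1/2})$. So $u$ oscillates by $O(S^{-3/4})=o(\tau)$ on intervals of length $O(S^{-1/2})$. Each summand, integrated against $u^2$, is therefore at most
$$(1+o(1))\,H(y)^3u_\tau(y)^2/6=(1+o(1))\,I_*^3/(6S^3).$$
Let $I=\int u^2u_\tau^{-4/3}$ and $z=I/I_*$. Since $|\mathcal Y|\le S$,
$$c_t\ge\kappa\Big(\frac{I_*^2I}{4S^2}-\frac{I_*^3}{6S^2}\Big)-o(1/S)=\frac{\Delta^*}2(3z-2)-o(1/S).$$

**Combining the two costs.** If $z\ge2$, (12) already holds. Otherwise let $w=(u-\tau)_+$. Then
$$\int w^{2/3}\le I,\qquad\|u-w\|^2\le\tau^{4/3}I\le C\iota^{4/3}.$$
By (2) and $(\Delta^*)^2=9\kappa\sigma^2/(8S^2)$,
$$\frac{\sigma^2}2\|u'\|^2\ge\frac{27\sigma^2\|w\|^4}{8I^3}=\frac{\Delta^*}2\,\|w\|^4z^{-3}.$$
The arithmetic–geometric mean inequality gives $\|w\|^4z^{-3}+3z\ge4\|w\|$. Hence
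$$\tfrac12\mathcal E(\psi_{t,\delta})+c_t\ge\Delta^*(2\|w\|-1)-o(1/S)\ge\Delta^*\big(1-C\iota^{2/3}-o(1)\big).$$
Letting $\iota\downarrow0$ proves (12). ∎

### B.6. Proof of Theorem 4

In this proof $C$ may depend on $S$, but not on $m$, $N$ or the process. Let $\tau_t=m/(N_t+1)$. This is nondecreasing in $t$ and at most $m(t+1)(t+2)/N$. Define
$$\|x\|_t^p=\sum_s\frac{|x(s)|^p}{(b_t(s)+\tau_t)^{p-1}},\qquad A_t=\mathrm E\|\hat e_t\|_t^p,\qquad\vartheta_t(s)=\min\Big\{1,\frac m{n_t(s)+1}\Big\}.$$
We have $1\{n_t(s)\ge m\}/n_t(s)\le2\vartheta_t(s)/m$. The binomial bound $\mathrm E(n_t(s)+1)^{-1}\le\{(N_t+1)b_t(s)\}^{-1}$ gives $\mathrm E\vartheta_t(s)\le2\tau_t/(b_t(s)+\tau_t)$. Since $\hat e_t$ is independent of $\mathcal D_t$, Jensen's inequality yields
$$\mathrm E\sum_s\hat e_t(s)^p\,\vartheta_t(s)^{p-1}\le2\tau_t^{p-1}A_t.\tag{14}$$

**Growth of the estimated weights.** Write $\hat e_{t+1}=(\hat e_t1\{n_t\ge m\})K^e_{t:t+1}+M_t$. Given the earlier folds and the time-$t$ states in $\mathcal D_t$, the vector $M_t$ is a sum of independent centered terms. Von Bahr–Esseen and (14) give
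$$\mathrm E\sum_{s'}|M_t(s')|^p\le C(\tau_t/m)^{p-1}A_t,$$
and hence $\mathrm E\|M_t\|_{t+1}^p\le Cm^{1-p}A_t$.

Apply (1) with $y=b_k+\tau_k$. Since $yK^b_{k:t}\le S(b_t+\tau_t)$, we get $\|xK^e_{k:t}\|_t^p\le CF^*_{t-k}\|x\|_k^p$. As with the fictitious estimator of Xie et al. (2019), restoring the discarded mass gives a martingale majorant:
$$0\le\hat e_t\le e_0K^e_{0:t}+\sum_{k<t}M_kK^e_{k+1:t}.$$
A second use of von Bahr–Esseen yields
$$A_t\le CF_t^*+Cm^{1-p}\sum_{k<t}F^*_{t-1-k}A_k.$$
Choose $z\in(\gamma^p,1/\lambda_S)$, so that $G=\sum_tz^tF_t^*<\infty$. Then choose $m$ with $Cm^{1-p}G\le1/2$. Each $A_t$ is finite and only finitely many are nonzero, so $\sum_tz^tA_t\le2CG$.

**The estimation error.** Let
$$\epsilon_t(s)=(1-\gamma)\big\{\hat{\mathrm E}_{t,s}[\eta_t(r_t+\gamma v_{t+1}(s_{t+1}))]-v_t(s)\big\}.$$
Telescoping gives $\hat\rho-\rho=\sum_{t,s}\gamma^t\hat e_t(s)\epsilon_t(s)$.

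Given the counts, $\mathrm E|\epsilon_t(s)|^p$ is at most $Cn_t(s)^{1-p}$ when $n_t(s)\ge m$, and at most $1$ otherwise. In both cases it is at most $C\vartheta_t(s)^{p-1}$. By (14),
$$\mathrm E|\hat\rho-\rho|\le C\sum_t\gamma^t\tau_t^{1-1/p}A_t^{1/p}\le CG^{1/p}\Big(\frac mN\Big)^{1-1/p}\sum_t(t+2)\Big(\frac{\gamma^p}z\Big)^{t/p}.$$
The last series converges, which proves the theorem. ∎
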